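# An Elementary Error Analysis for Low-Rank Approximation from a Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the Frobenius-norm error bound of Tropp, Yurtsever, Udell, and Cevher for low-rank approximation from a two-sided Gaussian sketch. The constants are unchanged, and the real and complex fields are treated together. The proof is an induction that removes one unknown and one equation from a sketched least-squares problem. It needs no Wishart theory, and its only integral is one-dimensional. The same induction yields the recent sharp refinement due to Epperly and Webber.

## 1. Motivation

A matrix $A$ can be approximated from two products, $A\Omega$ and $\Psi A$, where the test matrices $\Omega$ and $\Psi$ are Gaussian. The main theorem of Tropp et al. [11, Thm. 4.3] bounds the mean-squared error of this approximation by an optimal low-rank error times two factors of the form
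$$
\frac{t-\alpha}{t-s-\alpha},
$$
where $\alpha=1$ over $\mathbb R$ and $\alpha=0$ over $\mathbb C$. We seek the most direct derivation of these factors.

### 1.1. Overview of the Proof

Take a least-squares problem with $s$ unknowns, and compress it to $t$ equations with a Gaussian matrix. One reflection confines the first unknown to the first equation, which can then be satisfied exactly. What remains is a problem of the same kind, with $s-1$ unknowns and $t-1$ equations.

Restoring the eliminated unknown multiplies the mean-squared residual by $(t-\alpha)/(t-1-\alpha)$, and these multipliers telescope:
$$
\frac{t-\alpha}{t-1-\alpha}\cdot\frac{t-1-\alpha}{t-2-\alpha}\cdots\frac{t-s+1-\alpha}{t-s-\alpha}=\frac{t-\alpha}{t-s-\alpha}.
$$
The theorem follows when we apply this calculation to $\Psi$ and to $\Omega^*$.

### 1.2. Contributions

The proof in [11] imports the rangefinder theorem of Halko et al. [8, Thm. 10.5]. The shortest route we know from earlier work obtains that theorem by comparison with one explicit approximation (Section 1.4). That route still takes four steps to evaluate each factor:

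1. Split the error into an orthogonal projection error and an excess [11, Lem. A.3].
2. Express the excess through a product $G_2^\dagger G_1$ of independent Gaussian blocks [11, Lem. A.4].
3. Average over $G_1$, which reduces the problem to $\mathbb E\|G_2^\dagger\|_{\mathrm F}^2$ [11, Lem. A.5].
4. Evaluate this inverse Wishart moment [11, Fact A.1]. This step is usually quoted. Its standard proof needs a formula for the diagonal of an inverse Gram matrix, the distribution of those entries, and a chi-square integral.

We keep the chi-square integral and replace the rest of the list with one elimination step. The recursion acts on the residual itself, so no moment of a matrix inverse ever arises. Appendix A contains the complete proof: one scalar fact, one induction, and one three-line calculation.

Appendix B is not needed for the main theorem. It uses the same step to prove the sharper bound of Epperly and Webber [6, Thm. 4.2(a)], without their matrix Beta distributions or their limit of worst-case inputs.

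### 1.3. Limitations

The bounds in this paper are known, and our contribution is the proof. We treat only the expected squared Frobenius error. We do not address the spectral norm, tail probabilities, or the lower bounds in [6].

### 1.4. Overview of Related Work

**Reduction to regression.** The analysis of low-rank approximation through a sketched regression on the leading singular vectors goes back to Sarlós [10] and to Clarkson and Woodruff [4]. Boutsidis et al. [3] and Nakatsukasa [9, Sec. 3.3] use the resulting comparison matrix to give short proofs of rangefinder estimates. Section A.3 borrows this device.

**Exact residual formulas.** The statement of Lemma A.2 is implicit in [11, App. A]. It appears explicitly in Bartan and Pilanci [1] for the real field and in [6, Thm. 2.1] for both fields. The derivations in [6, 11] rest on Wishart moments. The survey [5] also presents the residual formula and the rangefinder bound. We have not examined its proofs, so the comparison in Section 1.2 does not cover them.

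**Elimination.** Our reflection is the first step of Householder's method for least squares [7]. For a Gaussian matrix, it is also the first step of the Bartlett decomposition [2], and random rotations of this kind are a classical tool in multivariate statistics [12]. We are not aware of an earlier proof of these sketching bounds by a recursion for the residual.

## 2. Background

### 2.1. Notation and Conventions

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Over $\mathbb R$, "unitary" means orthogonal. We write $M^*$ for the adjoint, $M^\dagger$ for the pseudoinverse, $\|M\|_{\mathrm F}$ for the Frobenius norm, and $\|x\|$ for the Euclidean norm. An empty matrix has norm zero.

The squared error of a best rank-$\varrho$ approximation is the tail energy
$$
\tau_{\varrho+1}^2(A):=\sum_{i>\varrho}\sigma_i^2(A),
$$
where the singular values $\sigma_i$ are in decreasing order.

Put $(\alpha,\beta)=(1,1)$ when $\mathbb F=\mathbb R$ and $(\alpha,\beta)=(0,2)$ when $\mathbb F=\mathbb C$. For integers $s\ge0$ and $t>s+\alpha$, define
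$$
f(s,t):=\frac{s}{t-s-\alpha},\qquad\text{so that}\qquad 1+f(s,t)=\frac{t-\alpha}{t-s-\alpha}.
$$

### 2.2. Standard Normal Matrices

A real matrix or vector is *standard normal* when its entries are independent $N(0,1)$ variables. A complex one is standard normal when its real and imaginary parts are independent and real standard normal.

This class is preserved by taking adjoints and by multiplying on either side by a fixed unitary matrix. A standard normal matrix has full rank almost surely.

## 3. Low-Rank Approximation from the Sketch

### 3.1. The Approximation

Fix $A\in\mathbb F^{m\times n}$ and sketch sizes $k\le n$ and $k\le\ell\le m$. Given test matrices $\Omega\in\mathbb F^{n\times k}$ and $\Psi\in\mathbb F^{\ell\times m}$, form
$$
Y:=A\Omega\qquad\text{and}\qquad W:=\Psi A.
$$
Let $Q\in\mathbb F^{m\times k}$ be the orthonormal factor in a QR factorization of $Y$. The approximation is
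$$
\hat A:=Q(\Psi Q)^\dagger W.\tag{3.1}
$$
We use only that $Q$ is a measurable function of $\Omega$, has orthonormal columns, and satisfies $\operatorname{range}(Y)\subseteq\operatorname{range}(Q)$. In particular, $Y$ may be rank deficient.

### 3.2. A Bound for the Frobenius-Norm Error

**Theorem 3.1 (Tropp et al. [11, Thm. 4.3]).** *Let $\ell>k+\alpha$, and let $\Omega$ and $\Psi$ be independent standard normal matrices. For every $A\in\mathbb F^{m\times n}$, the approximation (3.1) obeys*
$$
\mathbb E\|A-\hat A\|_{\mathrm F}^2\le(1+f(k,\ell))\cdot\min_{0\le\varrho<k-\alpha}(1+f(\varrho,k))\cdot\tau_{\varrho+1}^2(A),\tag{3.2}
$$
*where the minimum is over integers.*

The proof occupies Appendix A.

**Warning 3.2 (A Misprint).** The display in [11] has a second line, presented as equal to the right side of (3.2), in which both fractions have numerator $k$. The numerators should be $\ell-\alpha$ and $k-\alpha$. As printed, that line is not a valid bound. For $\mathbb F=\mathbb C$, $A=I_{10}$, and $(\varrho,k,\ell)=(1,2,10)$, it gives $9/2$, while every rank-two approximation has squared error at least $8$. Inequality (3.2) is the statement that [11] proves and uses.

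### 3.3. A Sharper Bound

Call $G\in\mathbb F^{t\times d}$ *random orthonormal* if it is distributed as the first $t$ rows of a uniformly random $d\times d$ unitary matrix.

**Theorem 3.3 (Epperly and Webber [6, Thm. 4.2(a)]).** *Let $\ell>k+\alpha$ and $d:=\operatorname{rank}(A)\ge k$. Let $\Omega$ be standard normal. Let $\Psi$ be independent of $\Omega$ and either standard normal or random orthonormal. Set $\gamma:=1$ in the first case and $\gamma:=(m-\ell)/(m-k)$ in the second. Then*
$$
\mathbb E\|A-\hat A\|_{\mathrm F}^2\le(1+\gamma f(k,\ell))\cdot\min_{0\le\varrho<k-\alpha}\frac{d-k}{d-\varrho}\,(1+f(\varrho,k))\cdot\tau_{\varrho+1}^2(A).
$$

See Appendix B for the proof.

## Appendix A. Analysis of the Low-Rank Approximation

### A.1. A Fact about Random Vectors

**Fact A.1.** *Let $g\in\mathbb F^t$ and $z\in\mathbb F^j$ be independent standard normal vectors, where $t>1+\alpha$. For each fixed matrix $M$ with $j$ rows,*
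$$
\mathbb E\,\frac{\|z^*M\|^2}{\|g\|^2}=\frac{\|M\|_{\mathrm F}^2}{t-1-\alpha}.
$$

*Proof.* The numerator has mean $\beta\|M\|_{\mathrm F}^2$ because $\mathbb E\,zz^*=\beta I$. With $N:=\beta t>2$, the density of $\|g\|$ is proportional to $x^{N-1}e^{-x^2/2}$. Integration by parts gives
$$
\mathbb E\|g\|^{-2}=\frac{\int_0^\infty x^{N-3}e^{-x^2/2}\,dx}{\int_0^\infty x^{N-1}e^{-x^2/2}\,dx}=\frac1{N-2}=\frac1{\beta(t-1-\alpha)}.
$$
Multiply the two means. ∎

### A.2. Eliminating One Unknown at a Time

Let $U\in\mathbb F^{d\times s}$ have orthonormal columns, and let $B\in\mathbb F^{d\times p}$. If we fit $B$ by $UZ$ after compressing with $G\in\mathbb F^{t\times d}$, the residual is
$$
R(G,U,B):=B-U(GU)^\dagger GB.
$$

**Lemma A.2.** *Fix $U$ and $B$. If $G$ is standard normal and $t>s+\alpha$, then $R:=R(G,U,B)$ satisfies*
$$
\mathbb E\|R\|_{\mathrm F}^2=(1+f(s,t))\cdot\min_Z\|B-UZ\|_{\mathrm F}^2.
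$$

*Proof.* A unitary change of coordinates in $\mathbb F^d$ preserves the norms and the law of $G$. We may therefore take $U$ to be the first $s$ columns of the identity. The minimum then equals $\|C\|_{\mathrm F}^2$, where $C$ consists of the last $d-s$ rows of $B$. Almost surely $GU$ has full column rank, so
$$
R\ \text{ is the unique minimizer of }\|GM\|_{\mathrm F}\ \text{ over }\ M=\begin{bmatrix}s\text{ free rows}\\ C\end{bmatrix}.\tag{A.1}
$$

We induct on $s$, treating all $t>s+\alpha$ at once. When $s=0$, we have $R=C$, as required.

Suppose $s\ge1$, and let $g$ be the first column of $G$. Choose a unitary matrix $H$, depending only on $g$, that maps $g$ to $\|g\|e_1$. A Householder reflector times a unit scalar will do. Write
$$
HG=\begin{bmatrix}\|g\|&z^*\\0&G'\end{bmatrix}.\tag{A.2}
$$
Conditional on $g$, the matrix $H$ is fixed, so the last $d-1$ columns of $HG$ are standard normal. Thus $g$, $z$, and $G'$ are independent and standard normal.

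Split $M$ into its first row $x^*$ and its remaining rows $M'$. Then
$$
\|GM\|_{\mathrm F}^2=\big\|\,\|g\|\,x^*+z^*M'\,\big\|^2+\|G'M'\|_{\mathrm F}^2.
$$
Whatever $M'$ is, the free row $x^*$ can be chosen to make the first term vanish. Hence
$$
R=\begin{bmatrix}-z^*R'/\|g\|\\ R'\end{bmatrix},\tag{A.3}
$$
where $R'$ solves (A.1) for $G'$, with $s-1$ free rows and the same $C$.

The matrix $R'$ depends only on $G'$, which has $t-1$ rows. Apply Fact A.1 conditionally on $G'$, and then use the induction hypothesis:
$$
\mathbb E\|R\|_{\mathrm F}^2=\Big(1+\frac1{t-1-\alpha}\Big)\,\mathbb E\|R'\|_{\mathrm F}^2=\frac{t-\alpha}{t-1-\alpha}\cdot\frac{t-1-\alpha}{t-s-\alpha}\cdot\|C\|_{\mathrm F}^2.
$$
The product of the two fractions is $1+f(s,t)$. ∎

### A.3. Proof of Theorem 3.1

Fix an integer $0\le\varrho<k-\alpha$. Let $V\in\mathbb F^{n\times\varrho}$ hold $\varrho$ leading right singular vectors of $A$, so that $\min_Z\|A^*-VZ\|_{\mathrm F}^2=\tau_{\varrho+1}^2(A)$. By definition,
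$$
R(\Psi,Q,A)=A-\hat A\qquad\text{and}\qquad R(\Omega^*,V,A^*)^*=A-Y(V^*\Omega)^\dagger V^*.
$$
The last matrix has the form $A-QZ$ because $\operatorname{range}(Y)\subseteq\operatorname{range}(Q)$. Therefore
$$
\begin{aligned}
\mathbb E\|A-\hat A\|_{\mathrm F}^2
&=(1+f(k,\ell))\cdot\mathbb E\min_Z\|A-QZ\|_{\mathrm F}^2\\
&\le(1+f(k,\ell))\cdot\mathbb E\|R(\Omega^*,V,A^*)\|_{\mathrm F}^2\\
&=(1+f(k,\ell))\cdot(1+f(\varrho,k))\cdot\tau_{\varrho+1}^2(A).
\end{aligned}
$$
The first line is Lemma A.2 for $G=\Psi$, conditional on $\Omega$. The third line is Lemma A.2 for $G=\Omega^*$. Choosing the best $\varrho$ gives (3.2). ∎

**Remark A.3 (Fewer Columns).** One implementation in [11] may return a matrix $Q$ with only $q\le k$ columns. Since $f(q,\ell)\le f(k,\ell)$, the first equality above becomes "$\le$", and (3.2) still holds.

## Appendix B. Analysis of the Sharper Bound

This appendix uses two standard properties of random orthonormal matrices.

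- Their law is the only law on $\{G:GG^*=I\}$ that is invariant under right multiplication by unitary matrices.
- Given the other rows, each row is uniform on the unit sphere of their orthogonal complement.

### B.1. Elimination for Orthonormal Test Matrices

**Lemma B.1.** *Fix $U$ and $B$ as in Section A.2, and let $G\in\mathbb F^{t\times d}$ be random orthonormal, where $s+\alpha<t\le d$. Set $R:=R(G,U,B)$ and $\delta^2:=\min_Z\|B-UZ\|_{\mathrm F}^2$, and define*
$$
\Delta:=\|(I-G^*G)R\|_{\mathrm F}^2=\|R\|_{\mathrm F}^2-\|GR\|_{\mathrm F}^2.
$$
*Then*
$$
\mathbb E\|GR\|_{\mathrm F}^2=\frac{t-s}{d-s}\,\delta^2\qquad\text{and}\qquad\mathbb E\,\Delta=\frac{d-t}{d-s}\,(1+f(s,t))\,\delta^2.\tag{B.1}
$$
*Consequently, $\mathbb E\|R\|_{\mathrm F}^2=\big(1+\frac{d-t}{d-s}f(s,t)\big)\delta^2$.*

*Proof.* If $t=d$, then $G$ is unitary and $\|R\|_{\mathrm F}=\delta$, which gives (B.1). Assume $t<d$, and induct on $s$. For $s=0$, we have $R=B$, and (B.1) follows from $\mathbb E\,G^*G=(t/d)I$.

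Suppose $s\ge1$. The matrix $G$ has the law of $(\Gamma\Gamma^*)^{-1/2}\Gamma$ for a standard normal $\Gamma$, so $GU$ has full column rank almost surely. The change of coordinates and the algebra in (A.1)–(A.3) therefore apply unchanged. Writing $\Delta'$ for the quantity associated with $G'$ and $R'$, we obtain
$$
\|GR\|_{\mathrm F}=\|G'R'\|_{\mathrm F}\qquad\text{and}\qquad\Delta=\Delta'+\|z^*R'\|^2/\|g\|^2.
$$

The rows of (A.2) are orthonormal, so $G'z=0$ and $\|z\|^2=1-\|g\|^2$, which is positive almost surely. Right multiplication of $G$ by $\operatorname{diag}(1,T)$, with $T$ unitary, preserves the law of $G$ and leaves $g$ fixed. Conditional on $g$, the matrix formed by stacking $z^*/\|z\|$ on $G'$ is therefore random orthonormal.

It follows that $G'$ is random orthonormal and independent of $g$. Given $(g,G')$, the vector $z/\|z\|$ is uniform on the unit sphere of $\ker G'$, a space of dimension $d-t$. Hence
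$$
\mathbb E[\Delta\mid g,G']=\Big(1+\frac{1-\|g\|^2}{(d-t)\|g\|^2}\Big)\Delta'.
$$

The vector $g$ lists the first $t$ coordinates of a uniform unit vector in $\mathbb F^d$. So $(1-\|g\|^2)/\|g\|^2$ has the law of $\|h_2\|^2/\|h_1\|^2$, where $h_1\in\mathbb F^t$ and $h_2\in\mathbb F^{d-t}$ are independent and standard normal. By Fact A.1, its mean is $(d-t)/(t-1-\alpha)$. We reach the same recursion as in the Gaussian case:
$$
\mathbb E\,\Delta=\frac{t-\alpha}{t-1-\alpha}\,\mathbb E\,\Delta'.
$$
Passing from $(s,t,d)$ to $(s-1,t-1,d-1)$ preserves $\delta$ and the differences $t-s$, $d-s$, and $d-t$. The induction hypothesis now gives both formulas in (B.1). Their sum is $\mathbb E\|R\|_{\mathrm F}^2$. ∎

### B.2. Proof of Theorem 3.3

Put $P:=I-QQ^*$. Conditional on $\Omega$, apply Lemma A.2 or Lemma B.1 to $R(\Psi,Q,A)$ to get
$$
\mathbb E\|A-\hat A\|_{\mathrm F}^2=(1+\gamma f(k,\ell))\cdot\mathbb E\|PA\|_{\mathrm F}^2.
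$$

Factor $A=A_0J^*$, where $J\in\mathbb F^{n\times d}$ has orthonormal columns. Then $A_0$ has the same tail energies as $A$, and $\Omega_0:=J^*\Omega$ is standard normal. The matrix $G:=(\Omega_0^*\Omega_0)^{-1/2}\Omega_0^*\in\mathbb F^{k\times d}$ is random orthonormal. Since $A_0\Omega_0=Y$, we have $PA_0G^*=0$.

Fix $0\le\varrho<k-\alpha$. Let $V$ hold $\varrho$ leading right singular vectors of $A_0$, and set $R:=R(G,V,A_0^*)$. Two uses of $PA_0G^*=0$ give
$$
PR^*(I-G^*G)=PA_0(I-G^*G)=PA_0.
$$
Because $P$ is an orthogonal projector,
$$
\mathbb E\|PA\|_{\mathrm F}^2=\mathbb E\|PA_0\|_{\mathrm F}^2\le\mathbb E\|(I-G^*G)R\|_{\mathrm F}^2=\frac{d-k}{d-\varrho}\,(1+f(\varrho,k))\,\tau_{\varrho+1}^2(A).
$$
The last equality is (B.1). Choosing the best $\varrho$ completes the proof. ∎
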